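# A SHORT PROOF OF THE UNIFORM CONSISTENCY OF TWO NEAREST NEIGHBOR DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Suppose that $n$ independent observations are drawn from a density $f$ on the real line. Moore and Henrichon [6] study the $k$th nearest neighbor estimate $\hat f_n$ of Loftsgaarden and Quesenberry [5], together with a step-function version $f_n^*$. Their theorem states that both converge to $f$ uniformly, in probability, when $f$ is positive and uniformly continuous, $k/n\to0$ and $(\log n)/k\to0$. This note gives a short, self-contained proof. The argument does not use positivity, and it yields convergence with probability one.

For $\hat f_n$ these two improvements are due to Devroye and Wagner [4], who work in any dimension and adapt the symmetrization argument of Vapnik and Chervonenkis; see [1] for a textbook treatment. Moore and Yackel [7] deduce consistency from the corresponding theorems for kernel estimates. Dasgupta and Kpotufe [3] obtain finite-sample bounds from a relative Vapnik–Chervonenkis inequality. Zhao and Lai [9] obtain rates for smooth densities, using a spatial grid and a separate argument where $f$ is small. The original proof [6] represents uniform spacings by exponential variables, and treats $f_n^*$ by a further argument involving the Glivenko–Cantelli theorem and a passage from compact intervals to the line. It also asserts that the distance from $z$ to its $k$th neighbor tends to zero uniformly in $z$. That step needs repair, since the distance is unbounded in $z$ for every sample.

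Our proof, like the theorem of [6], is one-dimensional. It shows that an interval containing exactly $k$ observations has probability about $k/n$, and that $f$ is nearly constant on an interval of small *probability*, however long it may be. The first fact takes one binomial calculation and a union of at most $2n$ events. No symmetrization, empirical process inequality, kernel theorem or distribution theory of order statistics is needed. The second fact makes any bound on the neighbor distances unnecessary. Finally, stretching an interval across a gap in the sample adds no observations, so the same inequality that controls $\hat f_n$ controls $f_n^*$.

**2. The result.** Let $X_1,X_2,\dots$ be independent with density $f$. We discard the null event that two of them coincide, and write $X_{1n}<\dots<X_{nn}$ for the first $n$ in increasing order. For an integer $k=k(n)$ with $2\le k\le n$, let $r(z)$ be the $k$th smallest of $|X_1-z|,\dots,|X_n-z|$, and put

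$$\hat f_n(z)=\frac{k-1}{2n\,r(z)}.$$

The step function $f_n^*$ takes the value $\hat f_n(X_{in})$ on $[X_{in},X_{i+1,n})$ for $1\le i<n$, and vanishes outside $[X_{1n},X_{nn})$. The hypotheses below ensure that $2\le k\le n$ for all large $n$.

**Theorem.** *Suppose that $f$ is uniformly continuous on the real line, $k/n\to0$ and $(\log n)/k\to0$. Then with probability one, and hence also in probability,*

$$\sup_z|\hat f_n(z)-f(z)|\to0 \tag{2.1}$$

*and*

$$\sup_z|f_n^*(z)-f(z)|\to0. \tag{2.2}$$

(By right continuity, both suprema may be taken over rational $z$, so they are measurable.)

**Proof.** Write $\mu(J)=\int_Jf$. Call an interval of any type, bounded or not, a *$k$-interval* if it contains exactly $k$ of $X_1,\dots,X_n$.

*Every $k$-interval has probability about $k/n$.* We claim that with probability one

$$n\mu(J)/k\to1\quad\text{uniformly over all $k$-intervals } J. \tag{2.3}$$

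Fix $0<\epsilon<1$ and set $a=\lfloor(1-\epsilon)^2k\rfloor$ and $b=\lceil(1+\epsilon)^2k\rceil$. For large $n$ we have $1\le a<k<b\le n$. Cut the line into $n$ consecutive intervals, or *cells*, each of probability $1/n$. The number $N$ of observations in a given run of $m$ consecutive cells is binomial $(n,m/n)$. Let $m$ be $a$ or $b$, and let $s=\sqrt{k/m}$. Two uses of $t\le e^{t-1}$ give

$$E\,s^{N-k}=\Big(1+\frac{m(s-1)}{n}\Big)^{n}\Big(\frac1s\Big)^{k}\le e^{m(s-1)+k(1/s-1)}=e^{-(\sqrt k-\sqrt m)^2}\le e^{-\epsilon^2k}. \tag{2.4}$$

By Markov's inequality, this bounds $P[N\ge k]$ when $m=a$ (as $s>1$), and $P[N\le k]$ when $m=b$ (as $s<1$). So, except with probability at most $2ne^{-\epsilon^2k}$, every run of $a$ cells holds fewer than $k$ observations and every run of $b$ cells holds more than $k$. In that case each $k$-interval $J$ meets more than $a$ cells and contains fewer than $b$. An interval contains all but at most two of the cells it meets, so

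$$a-1\le n\mu(J)\le b+1.$$

The exceptional probabilities are summable, because $\epsilon^2k\ge3\log n$ for large $n$. The Borel–Cantelli lemma, applied with $\epsilon=\frac12,\frac13,\dots$, gives (2.3). From now on we fix a sample sequence for which (2.3) holds, and take $n$ large.

*The density is nearly constant on every $k$-interval.* Let $\omega(h)=\sup_{|x-y|\le h}|f(x)-f(y)|$. If $x$ lies in an interval $J$ of length greater than $h>0$, then $f\ge f(x)-\omega(h)$ on a subinterval of length $h$. Hence

$$0\le f(x)\le\omega(h)+\mu(J)/h. \tag{2.5}$$

Taking $J$ to be the whole line shows that $M=\sup f$ is finite. Now choose $h=\sqrt{k/n}$ and put $\eta_n=\omega(h)+2h$, so that $\eta_n\to0$. By (2.3), every $k$-interval $J$ has $\mu(J)\le2h^2$, and therefore

$$|f(x)-f(y)|\le\eta_n\qquad(x,y\in J). \tag{2.6}$$

Indeed, if $J$ has length at most $h$, the difference is at most $\omega(h)$. Otherwise (2.5) puts both values in $[0,\eta_n]$.

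*Conclusion.* For any $x$, the interval $[x-r(x),x+r(x)]$ contains either $k$ observations, or $k+1$ with one at each endpoint. In the latter case remove its left endpoint. This gives a $k$-interval $B(x)$ with center $x$ and length $2r(x)>0$. By the mean value theorem, $\mu(B(x))=2r(x)f(\xi)$ for some interior point $\xi$ of $B(x)$, so

$$\hat f_n(x)=\frac{k-1}{n\mu(B(x))}\,f(\xi).$$

By (2.3), the fraction differs from $1$ by at most some $\gamma_n\to0$ that does not depend on $x$. Thus (2.6) gives

$$|\hat f_n(x)-f(z)|\le M\gamma_n+\eta_n\quad\text{whenever some $k$-interval contains both $B(x)$ and $z$.} \tag{2.7}$$

Taking $z=x$ proves (2.1).

If $X_{in}\le z<X_{i+1,n}$, take $x=X_{in}$. There are no observations in $(x,z]$, so $B(x)\cup(x,z]$ is a $k$-interval, and (2.7) bounds $|f_n^*(z)-f(z)|$. Every remaining $z$ has $f_n^*(z)=0$ and lies in one of the unbounded $k$-intervals $(-\infty,X_{kn}]$ and $[X_{n-k+1,n},\infty)$, on which $f\le\eta_n$ by (2.5). This proves (2.2). ∎

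**3. Acknowledgment.** The plan of estimating the probability of the neighbor interval first, and then dividing by its length, comes from [5] and [6]. Inequality (2.4) is an instance of Chernoff's method [2], and binomial bounds with a difference of square roots in the exponent go back to Okamoto [8]. Cells of equal probability are the usual device for proving the Glivenko–Cantelli theorem. The bound (2.5) is the familiar argument behind Barbălat's lemma, that an integrable, uniformly continuous function vanishes at infinity. What this note adds is their combination through $k$-intervals, ending in (2.7). The descriptions of the methods of [3] and [4] in Section 1 are from memory; the proof does not depend on them.
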